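# Sharp stabilizability thresholds for generic multi-output systems with shared parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many unknown parameters a controller can learn while stabilizing a nonlinear system. We consider fully actuated discrete-time systems with $m$ measured states, subgaussian noise, and $n$ parameters that enter affinely and may be shared by all state equations. For $m\ge12$ and almost every polynomial regressor matrix, the answer is exact. A quadratic system is stabilizable if and only if $n\le3m$, a cubic system if and only if $n\le m$, and a system of higher degree never is. We also treat polynomial regressors multiplied by a radial factor, so that they grow at any real rate $b\ge1$. If $m\ge k^2$ and $(k-1)m+2k\le n\le km$, then almost every such system is stabilizable if and only if $b<(k+1)^{1+1/k}/k$. In the stabilizable cases, least squares with occasional probing has polylogarithmic regret. In the other cases, under Gaussian noise and for almost every parameter value, every controller lets the state diverge with positive probability.

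**Index terms.** System identification, closed-loop identification, adaptive control, limits of feedback.

## I. Introduction

Learning-based control uses a model while that model is still being identified, so it needs error bounds that remain valid in closed loop. Self-normalized martingale inequalities supply such bounds [2], [3]. Simpson, Baumgärtner, Köhler and Diehl [1] developed them for multi-output systems in which one parameter may enter several state equations. Their example shows that exploiting this structure can greatly reduce prediction errors, and they propose control with online learning as the next step.

That step raises a prior question. A prediction error moves the state, and a larger state produces a larger prediction error. The larger state is also more informative. For which models does the information arrive fast enough for some controller to succeed?

For a scalar state, the answer is known. Guo [4] showed that $x_{t+1}=\theta x_t^b+u_t+w_t$ is stabilizable exactly when $b<4$. With several parameters, a polynomial criterion replaces this number [5]–[8]. Recent work covers an unknown input gain [9] and an unknown exponent [10]. For vector states, feedback limits have been studied for nonparametric Lipschitz uncertainty [11], [12]. We know of no published sharp threshold for coupled vector systems with shared parameters.

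*Contribution.* We find this threshold for almost every fully actuated polynomial system with at least twelve states. It depends only on the degree and on the number of parameters per output. We also identify the critical growth exponent in the range stated in the abstract. The main difficulty is the converse. With a vector state, the controller can aim at directions where the regressors are degenerate, and we must show that no such strategy succeeds.

*Outline.* Section II defines the problem. Section III states and proves the results, with two auxiliary proofs deferred to the appendix. Section IV discusses them, and Section V concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|h\|_S^2=h^\top Sh$, and $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The volume of the parallelepiped spanned by $v_1,\dots,v_j$ is $\operatorname{vol}(v_1,\dots,v_j)$. Positive constants $c,C$ may change from line to line. "Almost every" refers to Lebesgue measure.

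## II. The setup

### A. The model

Consider the system

$$x_{t+1}=\bar f(x_t)+u_t+M(x_t)\theta^\star+w_t, \tag{1}$$

where $x_t,u_t,w_t\in\mathbb R^m$ and $\theta^\star\in\mathbb R^n$ is unknown, with $n\ge1$. The state is measured, and $\bar f$ is any known measurable function. The known regressor matrix is

$$M(x)=\langle x\rangle^{b-d}P(x), \tag{2}$$

where $P$ is an $m\times n$ matrix of polynomials of degree at most $d\ge1$, and $b\ge1$ is real. Thus $\|M(x)\|\le C\langle x\rangle^b$, and $b=d$ is the polynomial case. We denote by $P^\circ$ the homogeneous part of $P$ of degree $d$, and identify $P$ with its coefficient vector.

The regularized least-squares estimate is

$$\hat\theta_t=S_t^{-1}\sum_{s=0}^{t-1}M(x_s)^\top\big(x_{s+1}-\bar f(x_s)-u_s\big),\qquad S_t=I+\sum_{s=0}^{t-1}M(x_s)^\top M(x_s).$$

### B. Assumptions and objective

A controller chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and of its own independent random draws. Let $\mathcal F_t$ contain the states and draws up to time $t$.

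**Assumption 1 (Subgaussian noise).** There is $c_w>0$ such that $\mathbb E[e^{v^\top w_t}\mid\mathcal F_t]\le e^{c_w^2\|v\|^2/2}$ for all $v$ and $t$.

**Definition 1 (Stabilizable system).** System (1) is *stabilizable* if some controller achieves

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|x_t\|^2<\infty\quad\text{almost surely}$$

for every $\theta^\star$, every $x_0$, and every noise satisfying Assumption 1.

**Definition 2 (Explosive system).** Let the $w_t$ be independent $\mathcal N(0,I)$ vectors. System (1) is *explosive* if there is $z>1$ with the following property. For every controller, every $x_0$, and almost every $\theta^\star$,

$$\mathbb P\Big[\sum_{t\ge0}z^{-t}\log\langle x_t\rangle=\infty\Big]>0. \tag{3}$$

The event in (3) implies doubly exponential growth along a subsequence. An explosive system is therefore not stabilizable, even if $\theta^\star$ is known to lie in a small ball.

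## III. Main results

**Theorem 1 (Polynomial systems).** Let $m\ge12$ and $b=d\ge2$. For almost every $P$, system (1) is stabilizable if

$$d=2\ \text{ and }\ n\le3m,\qquad\text{or}\qquad d=3\ \text{ and }\ n\le m.$$

In all other cases, it is explosive for almost every $P$.

For real growth rates, define

$$b_k=\min_{z>1}\frac{z}{1-z^{-k}}=\frac{(k+1)^{1+1/k}}{k}. \tag{4}$$

The minimum is attained at $z=(k+1)^{1/k}$. The first values are $b_1=4$, $b_2\approx2.598$, $b_3\approx2.117$ and $b_4\approx1.869$.

**Theorem 2 (Critical exponent).** Let $k\ge1$, $m\ge k^2$ and $d\ge1$. For almost every $P$ and every $b\ge1$:

1. if $n\le km$ and $b<b_k$, the system is stabilizable;
2. if $n\ge(k-1)m+2k$ and $b\ge b_k$, the system is explosive.

The positive statements follow from a condition that can be checked for any given $P$.

**Theorem 3 (A stabilizing controller).** Suppose that $b<b_k$ and that, for some $\xi_1,\dots,\xi_k\in\mathbb R^m$, the matrix obtained by stacking $P^\circ(\xi_1),\dots,P^\circ(\xi_k)$ has rank $n$. Then the system is stabilizable. Under Assumption 1, a controller that knows neither $c_w$ nor a bound on $\theta^\star$ achieves

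$$\sum_{t<T}\|x_{t+1}-w_t\|^2=O\big((\log T)^C\big)\quad\text{almost surely}. \tag{5}$$

A controller that knows $\theta^\star$ can make the left side of (5) zero, so this sum measures the regret due to learning.

We use two existing results. First, [1, Corollary 1] gives, with probability at least $1-\delta$ and for all $t$,

$$\|\hat\theta_t-\theta^\star\|_{S_t}^2\le\|\theta^\star\|^2+c_w^2\log\det S_t+2c_w^2\log(1/\delta). \tag{6}$$

Second, let $g$ be standard Gaussian or uniform on a fixed cube. If $p\ne0$ is a real polynomial of degree at most $q$ with coefficient norm $\|p\|$, the Carbery–Wright inequality [13] gives

$$\mathbb P\big[|p(g)|\le\eta\|p\|\big]\le C\eta^{1/q}, \tag{7}$$

where $C$ does not depend on $p$ or $\eta$.

### A. Proof of Theorem 3

The controller sends the state through random points whose sizes grow fast enough to dominate the prediction error. It then slows this growth until it can stop.

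**Lemma 1 (A probing schedule).** If $1\le b<b_k$, there are $H>k$ and numbers $b+3\le\alpha_1\le\dots\le\alpha_H$ such that $\alpha_{H-k}=\alpha_H$ and

$$\alpha_{s+1}\ge b(\alpha_s-\alpha_{s-k})+3,\qquad1\le s<H,$$

where $\alpha_s=0$ for $s\le0$.

*Proof.* By (4) and compactness, there are $\varepsilon,\eta\in(0,1)$ such that

$$z-b\big(1-(z+k\varepsilon)^{-k}\big)\ge\eta\qquad\text{for }z\in[1,b+1].$$

Let $z_s=b+1$ for $s\le k$. Then decrease $z_s$ to $1$ in steps of at most $\varepsilon$, and keep it at $1$ for $k$ steps. Set $\alpha_{s+1}=z_s\alpha_s$. For $s>k$ we have $\alpha_{s-k}\ge(z_s+k\varepsilon)^{-k}\alpha_s$. Hence $\alpha_{s+1}-b(\alpha_s-\alpha_{s-k})\ge\eta\alpha_s$, which also holds for $s\le k$. Take $\alpha_1=\max\{b+3,3/\eta\}$. ∎

*Proof of Theorem 3.* **The controller.** Put $\ell_t=\log(t+2)+\log\det S_t$, and apply

$$u_t=-\bar f(x_t)-M(x_t)\hat\theta_t+\bar x_t.$$

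The target $\bar x_t$ is chosen in episodes, the first of which starts at time $0$. An episode starting at time $\tau$ has scale

$$R=\max\{2R_{\rm prev},\|x_\tau\|,\ell_\tau\},$$

where $R_{\rm prev}$ is the preceding scale, initially $1$. Draw $\xi_1,\dots,\xi_H$ independently and uniformly from $[1,2]^m$, and set

$$\bar x_{\tau+s-1}=R^{\alpha_s}\xi_s,\qquad1\le s\le H.$$

Afterwards use $\bar x_t=0$. The next episode starts at the first $t>\tau+H$ with $\|x_t\|>R^2$.

**The noise.** Let $\sigma_t=\|M(x_t)S_t^{-1/2}\|$. By (6), Assumption 1 and the Borel–Cantelli lemma, there is an almost surely finite $K$ such that $\|\hat\theta_t-\theta^\star\|_{S_t}^2\le K\ell_t$ and $\|w_t\|^2\le K\ell_t$ for all $t$. Therefore

$$\|x_{t+1}-\bar x_t\|\le\sqrt{K\ell_t}\,(1+\sigma_t). \tag{8}$$

**One episode.** Call an episode *good* if, for every $k$ consecutive draws, the stacked matrices $P^\circ(\xi_s)$ have smallest singular value at least $R^{-1/2}$. The Gram determinant of this stack is a nonzero polynomial, and its entries are bounded on the cube. By (7), an episode fails to be good with conditional probability at most $CR^{-c}$. The scales at least double, so almost surely only finitely many episodes are not good.

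Consider a good episode with $R$ large relative to $K$. We show by induction that

$$\|x_{\tau+s}-R^{\alpha_s}\xi_s\|\le R^{\alpha_s-1},\qquad1\le s\le H. \tag{9}$$

As long as (9) holds, $\operatorname{tr}S_t\le ne^{\ell_\tau}+R^C$, and hence $\ell_t\le CR$. The case $s=1$ follows from (8), since $\sigma_\tau\le CR^b$ and $\alpha_1\ge b+3$.

Suppose that (9) holds up to $s$. At each probing point reached so far,

$$P(x_{\tau+i})=R^{d\alpha_i}\big(P^\circ(\xi_i)+O(R^{-1})\big).$$

If $s>k$, the preceding $k$ points thus give $S_{\tau+s}\succeq cR^{2b\alpha_{s-k}-1}I$. If $s\le k$, we use $S_{\tau+s}\succeq I$. In both cases, (8) yields

$$\|x_{\tau+s+1}-\bar x_{\tau+s}\|\le R^{b(\alpha_s-\alpha_{s-k})+2}.$$

Lemma 1 closes the induction. For $s=H$, the same inequality gives $\|x_{\tau+H+1}\|\le R^2$.

For the rest of the episode, $\|x_t\|\le R^2$ and $S_t\succeq cR^{8b-1}I$, because $\alpha_{H-k}\ge4$. Thus $\sigma_t\le1$, and $\ell_t\le C(R+\log t)$. If another episode starts at $\tau'$, then (8) gives

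$$R^2<\|x_{\tau'}\|\le C\sqrt{K(R+\log\tau')}.$$

For large $R$, this implies $R\le\log\tau'$. The next scale is therefore $O(\log\tau')$.

**The total cost.** Up to time $T$, all scales and $\ell_T$ are $O(\log T)$. There are $O(\log\log T)$ episodes, so the probing steps contribute $O((\log T)^C)$ to (5).

At the remaining steps, $\sigma_t$ is bounded. This also holds if there is a last episode, since the state then stays bounded. At these steps,

$$\|x_{t+1}-w_t\|^2\le K\ell_t\sigma_t^2,\qquad \sigma_t^2=O\big(\log\det S_{t+1}-\log\det S_t\big).$$

They contribute $O((\log T)^2)$, which proves (5). Finally, $\sum_{t<T}\|w_t\|^2=O(T)$ almost surely by the martingale strong law. ∎

Part 1 of Theorem 2 follows. At the first $k\le m$ coordinate vectors, the values of $P^\circ$ are distinct coefficient matrices of $P$. Their stack has rank $n\le km$ for almost every $P$.

### B. Tools for the converse

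As in [4], [5], we randomize the parameter. Let $\theta^\star\sim\mathcal N(0,I)$ and $x_0\sim\mathcal N(0,R^2I)$, with $R\ge1$, be independent of each other, of the Gaussian noise, and of the controller's draws.

**Lemma 2 (Reduction).** Fix $z>1$. Suppose that for every $\delta>0$ there is $R$ such that, in this experiment, the event in (3) has probability at least $1-\delta$ under every controller. Then the system is explosive.

*Proof.* Fix a controller and a deterministic initial state. Let $\Theta$ be the set of parameters for which the event has probability zero. Given $\theta^\star$ and the controller's draws, $x_1$ has a positive density. For $\theta^\star\in\Theta$, the probability thus remains zero if $x_1$ is replaced by an independent $\mathcal N(0,R^2I)$ vector. Applying the hypothesis from time $1$ shows that $\Theta$ has Gaussian measure at most $\delta$, for every $\delta$. ∎

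By Bayes' rule, the posterior of $\theta^\star$ at time $t$ is $\mathcal N(\hat\theta_t,S_t^{-1})$. Hence $x_{t+1}$ is conditionally Gaussian with covariance

$$\Sigma_{t+1}=I+M(x_t)S_t^{-1}M(x_t)^\top.$$

The input $u_t$ changes only its mean. Put $\Sigma_0=R^2I$. For an integer $r$ chosen later, let $e^{2Y_t}$ and $e^{2y_t}$ be the largest and the $r$-th largest eigenvalues of $\Sigma_t$, and put $a_t=\log\langle x_t\rangle$. These quantities are nonnegative, and $y_0=\log R$. From now on, constants may depend on the model and on $\delta$, but not on $R$, $t$, or the controller.

Let $\mu(x)\in\mathbb R^D$ list all monomials of degree at most $d$, and set $\nu(x)=\langle x\rangle^{b-d}\mu(x)$. Then $M(x)=Q(\nu(x))$ for a linear map $Q$ whose coefficients are those of $P$.

For a subspace $F\subset\mathbb R^D$, let $Q_F$ stack the matrices $Q(e)$ over an orthonormal basis of $F$. Its kernel and singular values do not depend on the basis. Let $\mathcal G_j$ be the closure, in the Grassmannian, of the set of $j$-dimensional subspaces spanned by $j$ vectors $\nu(x)$. Taking the closure includes configurations in which points merge or tend to infinity.

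**Lemma 3 (Uniform rank bounds).** Let $1\le j,r\le m$. For almost every $P$, there is $c>0$ such that the following statements hold.

(a) Suppose that $r\le n-(j-1)m$ and

$$(m-r+1)\big(n-(j-1)m-r+1\big)>jm. \tag{10}$$

Then, for every $F\in\mathcal G_j$, at least $(j-1)m+r$ singular values of $Q_F$ are at least $c$.

(b) Suppose that $r^2>m+n-2$. Then, for all unit vectors $v,h$, the Jacobian of $x\mapsto P^\circ(x)h$ at $v$ has at least $m-r+1$ singular values that are at least $c$.

**Lemma 4 (Small-ball bound for an arbitrary mean).** Let $p:\mathbb R^m\to\mathbb R^N$ be a polynomial of degree at most $d$, with coefficients bounded by $C_0$. Suppose that, at every unit vector, the Jacobian of its degree-$d$ part has at least $m-r+1$ singular values that are at least $c_0>0$. Let $x$ be Gaussian, with at least $r$ covariance eigenvalues that are at least $s^2$, where $s\ge1$. Then

$$\mathbb P\big[\|p(x)\|<c\,\varepsilon^{2d}\langle x\rangle^{d-1}s\big]\le\varepsilon,\qquad0<\varepsilon<1,$$

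where $c$ depends only on $c_0$, $C_0$, $d$ and the dimensions. In particular, for every subspace $F$ with $\dim F<r$,

$$\mathbb P\big[\operatorname{dist}(\nu(x),F)<c\,\varepsilon^{2d}\langle x\rangle^{b-1}s\big]\le\varepsilon.$$

Both lemmas are proved in the appendix.

Fix $j\le k\le m$. Let $x_{-1},\dots,x_{-k}$ be distinct coordinate vectors, used only as auxiliary points, and write $\nu_s=\nu(x_s)$. The vectors $\nu_{-1},\dots,\nu_{-k}$ are linearly independent. Define

$$\Psi(t)=\max_{-k\le s_1<\dots<s_j<t}\log\operatorname{vol}(\nu_{s_1},\dots,\nu_{s_j}),\qquad \gamma_t(F)=\max_{-k\le s<t}\operatorname{dist}(\nu_s,F).$$

If $\dim F<k$, the auxiliary points ensure that $\gamma_t(F)\ge c$. For $h\in\ker Q_F$ we also have $\|M(x_s)h\|\le C\operatorname{dist}(\nu_s,F)\|h\|$. Hence

$$\|h\|_{S_t}\le C\sqrt{t+1}\,\gamma_t(F)\|h\|,\qquad h\in\ker Q_F. \tag{11}$$

The next lemma shows that any gain in $\Psi$ is paid for by uncertainty in $r$ directions at once.

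**Lemma 5 (The cost of information).** If the conclusion of Lemma 3(a) holds, then along every trajectory

$$y_{t+1}\ge\Psi(t+1)-\Psi(t)-C\log(t+2). \tag{12}$$

*Proof.* Put $\Delta=\Psi(t+1)-\Psi(t)$. We may assume that $\Delta>0$. The maximum defining $\Psi(t+1)$ then uses $\nu_t$ and $j-1$ earlier vectors. Let $F'$ be the span of these earlier vectors, and put $\beta=\operatorname{dist}(\nu_t,F')$. Replacing $\nu_t$ by any earlier vector gives volume at most $e^{\Psi(t)}$. Thus $\gamma_t(F')\le\beta e^{-\Delta}$.

The space $F=F'+\mathbb R\nu_t$ belongs to $\mathcal G_j$. Therefore $\|Q_Fh\|\ge c\|h\|$ on a subspace of dimension $(j-1)m+r$. Its intersection with $\ker Q_{F'}$ has dimension at least $r$. On this intersection, (11) gives

$$\|M(x_t)h\|=\beta\|Q_Fh\|\ge c\beta\|h\|\ge\frac{c\,e^\Delta}{\sqrt{t+1}}\|h\|_{S_t}.$$

Hence $M(x_t)S_t^{-1/2}$ has $r$ singular values that are at least $ce^\Delta/\sqrt{t+1}$. ∎

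Suppose now that $j\le r$. Apply the one-dimensional Gaussian small-ball bound and Lemma 4 conditionally on the past, each with failure probability $\delta/(3(t+2)^2)$. Outside an event of probability $2\delta/3$, for all $t\ge0$,

$$a_t\ge Y_t-C\log(t+2), \tag{13}$$

$$\log\operatorname{dist}\big(\nu_t,\operatorname{span}(\nu_{t-1},\dots,\nu_{t-j+1})\big)\ge(b-1)a_t+y_t-C\log(t+2). \tag{14}$$

For a sequence $v_t$, write $\tilde v=\sum_{t\ge0}z^{-t}v_t$. The event in (3) is $\{\tilde a=\infty\}$. If $\tilde a<\infty$, then (12) and (13) show that $\tilde y$ and $\tilde\Psi$ are finite. Summing (12) twice gives

$$\tilde\Psi\le\frac z{z-1}(\tilde y-y_0)+C. \tag{15}$$

In each case below, we show that $\tilde a<\infty$ forces $y_0\le C$ on an event of probability at least $1-\delta$. Since $y_0=\log R$, this is impossible for large $R$, and Lemma 2 applies.

### C. Proof of Theorem 2, part 2

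Take $j=r=k$. Condition (10) holds because $m\ge k^2$ implies

$$(m-k+1)(k+1)>km.$$

A volume is a product of successive distances. Apply this to $\nu_{t-k+1},\dots,\nu_t$ and use (13)–(14). With $y_s=0$ for $s<0$, we obtain

$$\Psi(t+1)\ge b\sum_{i=0}^{k-1}y_{t-i}-C\log(t+2).$$

Consequently,

$$z\tilde\Psi\ge b\,\frac{1-z^{-k}}{1-z^{-1}}\,\tilde y-C.$$

Together with (15), this gives

$$z(\tilde y-y_0)\ge b(1-z^{-k})\tilde y-C.$$

For $z=(k+1)^{1/k}$ and $b\ge b_k$, we have $b(1-z^{-k})\ge z$. Hence $y_0\le C$. ∎

### D. Proof of Theorem 1

The stabilizable cases follow from part 1 of Theorem 2, since $2<b_3$ and $3<b_1$.

For the converse, it suffices to treat the smallest value of $n$ in each case. Additional parameters can be fixed and absorbed into $\bar f$, and Fubini's theorem then gives (3) for almost every full parameter vector.

**Degree at least four.** Take $n=k=j=r=1$. For almost every $P$, the vector $P^\circ$ has no zero on the unit sphere, since a zero imposes $m$ conditions on $m-1$ variables. Thus $\|M(x)\|\ge c\|\nu(x)\|$ for large $\|x\|$. Also, $S_t\le C(t+1)e^{2\Psi(t)}$. This proves (12) when $\|x_t\|$ is large. Otherwise the increment of $\Psi$ is bounded, and (12) is immediate. Section III-C now applies, because $b\ge b_1$.

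**Degrees two and three.** Take $(b,k)=(2,4)$ or $(3,2)$, and $n=(k-1)m+1$. The preceding argument no longer suffices: after $k-1$ steps, only one parameter direction need remain poorly known. We track this direction separately from the bulk of the uncertainty.

Set $j=k-1$ and $r=\lceil2\sqrt m\rceil$. Then $j\le r\le m$ and $r^2>km-1=m+n-2$, so Lemma 3(b) applies. Condition (10) follows from

$$(m-r+1)(m-r+2)>3m.$$

For $m=12$ and $m=13$, the left side equals $42$. For $m\ge14$, use $m-r+1>m-2\sqrt m\ge\sqrt{3m}$. Thus (13)–(15) are available.

*Step 1: the weakest direction.* For $1\le i\le k$, define

$$\lambda_i(t)=\log\min_{\dim F<i}\gamma_t(F)\ge-C.$$

Choose a minimizer $F$ for $\lambda_k(t)$ and a unit vector $h_t\in\ker Q_F$, measurably in the states before time $t$. Such a vector exists because $n>(k-1)m$.

Apply Lemmas 3(b) and 4 to $p(x)=P(x)h_t$. Outside a further event of probability $\delta/3$, for all $t$,

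$$\log\|M(x_t)h_t\|\ge(b-1)a_t+y_t-C\log(t+2).$$

Since $e^{Y_{t+1}}\ge\|M(x_t)h_t\|/\|h_t\|_{S_t}$, inequalities (11) and (13) imply

$$a_{t+1}\ge(b-1)a_t+y_t-\lambda_k(t)-C\log(t+2). \tag{16}$$

*Step 2: information about that direction arrives late.* Adding $\nu_t$ to a minimizing subspace shows that $\lambda_{i+1}(t+1)\le\lambda_i(t)$. Next, select $k-1$ past vectors greedily, each farthest from the span of those already selected. The $i$-th distance is at least $e^{\lambda_i(t)}$. Therefore

$$\sum_{i=1}^{k-1}\lambda_k(t+i)\le\sum_{i=1}^{k-1}\lambda_i(t)\le\Psi(t).$$

Moreover, $\lambda_k(t)\le\lambda_{k-t}(0)\le C$ for $t<k$. If $\tilde a<\infty$, summation and (15) give

$$\tilde\lambda_k\le\frac{\tilde y-y_0}{z^{k-1}-1}+C.$$

Now sum (16) and use $a_0\ge0$:

$$(z-b+1)\tilde a\ge\tilde y-\frac{\tilde y-y_0}{z^{k-1}-1}-C. \tag{17}$$

*Step 3: the cubic case.* With $b=3$, $k=2$ and $z=2$, inequality (17) reads $0\ge y_0-C$, as required.

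*Step 4: the quadratic case.* With $b=2$, $k=4$ and $z=3/2$, inequality (17) reads

$$\tfrac12\tilde a\ge\tfrac{11}{19}\tilde y+\tfrac8{19}y_0-C. \tag{18}$$

It remains to bound $\tilde y$ from below. Use $\|\nu_s\|\ge ce^{2a_s}$ for the first factor of $\operatorname{vol}(\nu_{t-2},\nu_{t-1},\nu_t)$, and (14) for the other two. Setting $a_s=y_s=0$ for $s<0$, we obtain

$$\Psi(t+1)\ge2a_{t-2}+(a_{t-1}+y_{t-1})+(a_t+y_t)-C\log(t+2).$$

Summation and (15) yield

$$\tfrac92\tilde y\ge\tfrac{23}9\tilde a+\tfrac53\tilde y-C,\qquad\text{so}\qquad\tilde y\ge\tfrac{46}{51}\tilde a-C.$$

Since $\frac{11}{19}\cdot\frac{46}{51}=\frac{506}{969}>\frac12$, substitution into (18) gives $y_0\le C$. ∎

## IV. Discussion

### A. Interpretation of the thresholds

Suppose that $k$ steps are needed to identify the parameters. The prediction error is then roughly $\|x_t\|^b/\|x_{t-k}\|^b$. Growth of the form $\log\|x_t\|\propto z^t$ sustains itself when $b(1-z^{-k})\ge z$, which explains (4).

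The threshold depends on a whole number of steps. A generic quadratic system with $m\ge12$ passes from polylogarithmic regret to explosion when one parameter is added to $3m$, however large $m$ is.

The exceptional sets in our proofs are closed. The conclusions therefore survive small perturbations of a non-exceptional $P$.

### B. Relation to existing results

The scalar system with regressors $x^{\beta_1},\dots,x^{\beta_n}$, where $\beta_1>\dots>\beta_n>0$, is stabilizable exactly when

$$z^{n+1}-\beta_1z^n+(\beta_1-\beta_2)z^{n-1}+\dots+(\beta_{n-1}-\beta_n)z+\beta_n$$

is positive on $(1,\beta_1)$ [5]–[7]. The number $b_n$ is the limit of this criterion as the exponents merge. The new content of Theorem 2 is that, in the stated range, $\lceil n/m\rceil$ replaces $n$ for generic coupled systems, against every controller.

The conditional Gaussian argument comes from [4], [5]. For a scalar state, the predictive variance equals $\det S_{t+1}/\det S_t$. For a vector state, this ratio gives only the product of the eigenvalues of $\Sigma_{t+1}$. Lemma 5 bounds individual eigenvalues instead, and Section III-D handles the last remaining parameter direction.

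Deliberately large probing signals also appear in [9] and in black-box linear control [14]. The estimation bound used by our controller is that of [1].

### C. Application to structured models

Theorem 3 also covers sparse models. Consider unknown Lotka–Volterra interactions

$$[M(x)\theta]_i=x^{[i]}\sum_j\theta_{ij}x^{[j]},\qquad\theta_{ji}=-\theta_{ij},$$

with one parameter per edge of a known graph. Suppose that every nonempty subgraph has a vertex of degree at most three. Trees and square grids qualify.

Take distinct nonzero numbers $s_i$, and put $\xi_l=(s_i^{l-1})_{i=1}^m$ for $l=1,2,3$. If $M(\xi_l)\theta=0$ for all three points, a Vandermonde argument shows that no vertex meets exactly one, two or three nonzero edges. Hence $\theta=0$, and the system is stabilizable.

In contrast, the structure-agnostic quadratic model, in which every coefficient is unknown, contains a generic submodel with $3m+1$ parameters. For $m\ge12$, it is explosive. Prior knowledge of the structure can thus decide whether learning-based control is possible at all.

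The qualification "almost every" is needed in both directions. Suppose that only the first row of a polynomial $M$ is nonzero. If that row does not involve $x^{[1]}$, then $u_t=-\bar f(x_t)$ stabilizes the system for every degree. If it equals $\big((x^{[1]})^3,(x^{[1]})^2\big)$, the scalar criterion fails, although $n=2$.

## V. Conclusion

For almost every fully actuated polynomial system with at least twelve states, feedback can handle three unknown parameters per output in degree two, one in degree three, and none in higher degrees. Least squares with occasional probing attains these limits.

We have not settled the polynomial classification for $m<12$. For general real $b$, Theorem 2 leaves the values $(k-1)m<n<(k-1)m+2k$ undecided when $b_k\le b<b_{k-1}$. Underactuated systems and a criterion covering every exceptional $P$ also remain open.

## References

[1] L. Simpson, K. Baumgärtner, J. Köhler, and M. Diehl, "Finite-sample bounds for multi-output system identification," arXiv:2603.19073, 2026.

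[2] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[3] S. R. Chowdhury and A. Gopalan, "No-regret algorithms for multi-task Bayesian optimization," *AISTATS*, 2021.

[4] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Autom. Control*, vol. 42, pp. 1488–1499, 1997.

[5] L.-L. Xie and L. Guo, "Fundamental limitations of discrete-time adaptive nonlinear control," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[6] C. Li, L.-L. Xie, and L. Guo, "A polynomial criterion for adaptive stabilizability of discrete-time nonlinear systems," *Commun. Inf. Syst.*, vol. 6, pp. 273–298, 2006.

[7] C. Li and J. Lam, "Stabilization of discrete-time nonlinear uncertain systems by feedback based on LS algorithm," *SIAM J. Control Optim.*, vol. 51, pp. 1128–1151, 2013.

[8] Z. Liu and C. Li, "Global stabilizability theorems on discrete-time nonlinear uncertain systems," *IEEE Trans. Autom. Control*, pp. 3226–3240, 2023.

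[9] Z. Liu, "A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain," arXiv:2610.26665, 2026.

[10] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740, 2026.

[11] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

[12] "Feedback capacity over networks," arXiv:1701.03186, 2017.

[13] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, pp. 233–248, 2001.

[14] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

## Appendix

*Proof of Lemma 3.* We use standard facts about semialgebraic sets [15]. Taking closures preserves dimension, and taking images cannot increase it. The dimension of a family is at most the dimension of its base plus the largest dimension of a fiber. Also, the $p\times q$ matrices of rank at most $\rho\le\min\{p,q\}$ have codimension $(p-\rho)(q-\rho)$.

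(a) The radial factor in $\nu$ does not affect spans. Thus $\mathcal G_j$ is compact, semialgebraic, independent of $b$, and of dimension at most $jm$.

For fixed $F$, the linear map $P\mapsto Q_F$ is onto $\mathbb R^{jm\times n}$. The condition $\operatorname{rank}Q_F\le(j-1)m+r-1$ therefore has codimension equal to the left side of (10). This exceeds $\dim\mathcal G_j$. The set of $P$ satisfying the condition for some $F$ has positive codimension, and hence measure zero. It is closed because $\mathcal G_j$ is compact. Outside this set, the singular value with index $(j-1)m+r$ is positive and continuous on $\mathcal G_j$, so it has a positive minimum.

(b) Fix unit vectors $v,h$. The gradient at $v$ of the form $(v^\top x)^{d-1}g^\top x$ is $g+(d-1)(g^\top v)v$, which can be any vector. Hence the map from $P$ to the Jacobian in the statement is onto $\mathbb R^{m\times m}$. Rank at most $m-r$ has codimension $r^2$, whereas the pairs $(v,h)$ form a compact set of dimension $m+n-2$. Conclude as in (a). ∎

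*Proof of Lemma 4.* Let $E$ be spanned by the top $r$ covariance eigenvectors. Write $x=x'+sg$, where $g$ is standard Gaussian on $E$ and independent of $x'$. Condition on $x'$, and regard $p(x'+sg)$ as a polynomial in $g$.

Let $p^\circ$ be the degree-$d$ part of $p$, and let $J$ denote the Jacobian. The hypothesis and a dimension count give $\|Jp^\circ(v)|_E\|\ge c_0$ for every unit vector $v$.

Taking $v\in E$ shows that $p^\circ|_E$ has coefficient norm at least $c$. The degree-$d$ part of $p(x'+sg)$ is $s^dp^\circ(g)$, so its norm is at least $cs^d$. The linear part is $sJp(x')g$. Its norm is at least $cs\|x'\|^{d-1}$ once $\|x'\|$ exceeds a constant. Thus some component of $p(x'+sg)$ has coefficient norm at least

$$cs\big(\langle x'\rangle+s\big)^{d-1}.$$

By (7), with probability at least $1-\varepsilon/2$,

$$\|p(x)\|\ge c\,\varepsilon^ds\big(\langle x'\rangle+s\big)^{d-1}.$$

Markov's inequality gives $\langle x\rangle\le C(\langle x'\rangle+s)/\varepsilon$ with probability at least $1-\varepsilon/2$. These two bounds prove the first claim.

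For the second claim, take $p=\Pi\mu$, where $\Pi$ is the orthogonal projection onto $F^\perp$. The Jacobian of the degree-$d$ part of $\mu$ is injective at every unit vector, with a uniform lower bound by compactness. The preimage of $F^\perp$ under this Jacobian has dimension at least $m-r+1$, and $\Pi$ does not shorten its image. The hypothesis on $p$ therefore holds uniformly in $F$. Multiplying the first bound by $\langle x\rangle^{b-d}$ completes the proof. ∎
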